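# Limits of Plug-and-Play in Fast Dual Ascent: Local Retuning with and without a Coordinator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed fast dual gradient methods take their steps in a block-diagonal metric $\mathbf L$ that must dominate a system-wide matrix. Plug-and-play operation requires that only subsystems within distance $R$ of an added or removed subsystem are retuned. We study the cost of this requirement, measured by the worst-case ratio between $\operatorname{tr}\mathbf L$ and the smallest trace possible for the current network.

If the retuned subsystems rely on their own data and memory, the best ratio on networks of degree at most $\Delta\ge2$ tends to exactly $\Delta^2/(4(\Delta-1))$ as $R$ grows. The procedure of Giselsson (2013) has ratio $\Delta$. If the new blocks are instead computed by a coordinator that knows the network and its past, the ratio $1+(R_0/R)^2$ is attainable for $R\ge R_0=80\cdot4^{\log^*M}$. Here $M$ is a known bound on the number of subsystems present at one time, while the degrees, block sizes, and number of reconfigurations are arbitrary. A ring example shows that no scheme has ratio below $1+1/(200R^2)$ when $M\ge6R$.

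## 1. Introduction

The performance of dual decomposition depends strongly on the step-sizes. Giselsson (2013) showed that the fast dual gradient method converges with any positive definite step matrix $\mathbf L\succeq CH^{-1}C^T$, where $C$ is the constraint matrix and $H$ describes the strong convexity of the cost. A block-diagonal $\mathbf L$ gives a distributed algorithm. Extending Beck et al. (2014), he built such a matrix from local trace minimizations. The result is a plug-and-play method for distributed model predictive control (DMPC): when a subsystem joins or leaves, only nearby blocks change. Other local step-sizes appear in Necoara and Nedelcu (2015), and centralized metric selection is treated in Giselsson and Boyd (2015). In this paper, we ask how close a plug-and-play method can come to the centralized choice.

Two restrictions are combined in Giselsson's procedure. The first is that distant subsystems keep their parameters, which is the usual demand in plug-and-play control, see Riverso et al. (2013) and Saccani et al. (2026). The second is that the new parameters are computed from local information. Distributed graph algorithms make the same distinction. Local changes with global knowledge form the dynamic-LOCAL model of Akbari et al. (2023), while local changes with local memory resemble the SLOCAL model of Ghaffari et al. (2017).

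The main result of this paper is that the first restriction is asymptotically almost free. Given a coordinator, retuning within radius $O(4^{\log^*M}/\sqrt\epsilon)$ keeps the trace within a factor $1+\epsilon\le2$ of the optimum, through any number of reconfigurations. The dependence on $\epsilon$ is optimal. The second restriction is expensive. Without a coordinator, no fixed radius and no amount of memory improves the worst-case ratio of Giselsson's procedure by a factor four.

The standard way to localize a convex program is to cut the network into clusters with small boundaries. This gives a radius of order $\log M$, see Kuhn et al. (2016) for linear programs. Expanders obstruct the localization of operator norms to bounded clusters (Chen et al., 2008), and local algorithms can miss the value of related semidefinite programs (Fan and Montanari, 2017). We cut in *time* instead. Each subsystem averages the centrally optimal blocks from a few past instants, and nearby subsystems use nearly the same weights. The subsystems that share an instant may be arbitrarily far apart. Averaging plans made at different times is known from online optimization (Lin et al., 2012). The difficulty here is that neighbors are retuned at different, unpredictable times and must still agree on the instants.

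The results concern the certified convergence bound, not observed iteration counts. The constants in the coordinated scheme are large, so it establishes what is possible rather than a tuning to use in practice.

## 2. Preliminaries and Notation

### 2.1 Notation

Matrices are partitioned into blocks indexed by a finite set $V$. For $\phi:V\to\mathbb R$, the capital $\Phi$ denotes the block-diagonal matrix with blocks $\phi(i)I$. The matrix obtained in this way from the indicator of $U\subseteq V$ is $\Pi_U$. Intervals $[a,b]$ consist of integers. With $t_0=1$ and $t_{n+1}=2^{t_n}$, the number $\log^*M$ is the least $n$ with $t_n\ge M$.

Given $P\succeq0$, a matrix $\mathbf L=\operatorname{blkdiag}(\mathbf L_i)$ is *admissible* if $\mathbf L\succeq P$. The least trace of an admissible matrix is $\operatorname{opt}(P)$. We allow singular blocks, since an arbitrarily small multiple of $I$ can be added.

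### 2.2 Preliminaries

We use two known results. The first is semidefinite programming duality, which applies since both the primal and the dual are strictly feasible.

**Proposition 1.** *The value $\operatorname{opt}(P)$ is attained. For every minimizer $\Lambda$ there is $X\succeq0$ with diagonal blocks $X_{ii}=I$ and $(\Lambda-P)X=0$.*

**Proposition 2.** *Let $\Delta\ge2$. There are $\Delta$-regular bipartite graphs of arbitrarily large girth (Erdős and Sachs, 1963). The edges of every $\Delta$-regular bipartite graph can be signed so that the signed biadjacency matrix has spectral norm at most $2\sqrt{\Delta-1}$ (Marcus et al., 2015).*

We also need a form of the IMS localization formula (see Simon, 1983) whose error does not depend on the degree.

**Lemma 3.** *Let $\mathbf L'$ be admissible for $P\succeq0$, and let $\eta>0$. Suppose that whenever $P_{ij}\ne0$ and $\phi(i)\ne\phi(j)$, we have $|\phi(i)-\phi(j)|\le\eta$ and $i,j\in U$. Then*
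$$\tfrac12(\Phi^2P+P\Phi^2)\preceq\Phi P\Phi+\tfrac{\eta^2}{4}\Pi_U\mathbf L'.$$

*Proof.* The matrix $E=\Phi^2P+P\Phi^2-2\Phi P\Phi$ has blocks $(\phi(i)-\phi(j))^2P_{ij}$, so $E=\Pi_UE\Pi_U$. For $|z|\le\eta$ we have the Fourier series
$$z^2=\frac{\eta^2}{3}+\frac{4\eta^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}\cos\frac{k\pi z}{\eta},$$
whose positive coefficients sum to $\eta^2/2$. For real $\omega$, the matrix with blocks $\cos(\omega(\phi(i)-\phi(j)))P_{ij}$ equals
$$\cos(\omega\Phi)P\cos(\omega\Phi)+\sin(\omega\Phi)P\sin(\omega\Phi),$$
which lies between $0$ and $\mathbf L'$. Hence $E\preceq\frac{\eta^2}{2}\mathbf L'$. Multiplying by $\Pi_U$ on both sides gives the claim. ∎

## 3. Problem formulation

We consider the problem
$$\text{minimize }\ \sum_{i\in V}\{f_i(x_i)+h_i(x_i)+g_i(y_i)\}\qquad\text{subject to }\ Ax=b,\quad Bx=y,$$
under the assumptions of Giselsson (2013). In particular, $f_i$ is strongly convex with matrix $H_i$. Let $C$ collect $A$ and $B$, with one block row and one block column per subsystem. After replacing $C$ by $CH^{-1/2}$, the condition on the step matrix is $\mathbf L\succeq P:=CC^T$. The dual objective $\mathcal D$ then satisfies (Giselsson, 2013, Section 5)
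$$\mathcal D(\nu^\star)-\mathcal D(\nu^k)\le\frac{2\|\nu^\star-\nu^0\|_{\mathbf L}^2}{(k+1)^2}.\tag{1}$$

**Remark 4.** If each block of $\nu^\star-\nu^0$ is random with second moment $I$, the mean of the right-hand side of (1) is $2\operatorname{tr}\mathbf L/(k+1)^2$. A factor $\kappa$ in the trace is thus a factor $\sqrt\kappa$ in the certified number of iterations. Other fixed second moments $W_i\succ0$ are covered by scaling block row $i$ of $C$ by $W_i^{1/2}$.

The pair $(V,C)$ is a *network*. Distinct subsystems $i,j$ are neighbors if $C_{ij}\ne0$ or $C_{ji}\ne0$, and distances refer to this graph. The network has *degree* at most $\Delta$ if each block row and block column of $C$ has at most $\Delta$ non-zero blocks.

Starting from the empty network, one *event* occurs at each time $t=1,2,\dots$. It adds a new subsystem with its block row and column, or removes one. Distances to the event are measured in the network that contains this subsystem. Quantities after event $t$ carry the superscript $t$, which is omitted for the current time. Since $P_{ij}=\sum_kC_{ik}C_{jk}^T$, we have:

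**(F)** If $P_{ij}\ne0$, then $\operatorname{dist}(i,j)\le2$. An event at distance more than 2 from $i$ leaves the non-zero blocks in block row $i$ of $P$ unchanged and creates no new ones.

**Definition 5.** A *scheme of radius $R$* chooses an admissible $\mathbf L^t$ as a function of the first $t$ events, and changes only the blocks of subsystems within distance $R$ of event $t$. Its *loss* on a class of event sequences is the least $\kappa$ such that $\operatorname{tr}\mathbf L^t\le\kappa\operatorname{opt}(P^t)$ for all these sequences and all $t$.

Such a scheme can be run by a coordinator that records the models and contacts only the subsystems near each event. The optimization algorithm itself remains distributed.

**Definition 6.** A scheme of radius $R$ is *coordinator-free* if it can be run as follows. Each subsystem has an unbounded memory that contains $\mathbf L_i$. At an event, only the subsystems within distance $R$ update their memories. They use the event and its time, together with their pooled identifiers, block rows, block columns, and memories.

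The procedure in Giselsson (2013, Section 6) computes, for each block column $C_{:j}$, a block-diagonal $\mathbf L^{(j)}\succeq C_{:j}C_{:j}^T$ of least trace, and sets $\mathbf L=\sum_j\mathbf L^{(j)}$. It is coordinator-free with radius 2 and serves as our baseline.

**Proposition 7.** *This procedure has loss exactly $\Delta$ on networks of degree at most $\Delta$.*

*Proof.* Let $\Lambda$ be optimal for $P$. Since $C_{:j}C_{:j}^T\preceq\Lambda$, the blocks $\Lambda_i$ with $C_{ij}\ne0$ form a feasible $\mathbf L^{(j)}$. Each block is used at most $\Delta$ times, which gives the upper bound.

For the lower bound, take $\Delta$ subsystems and let $C_{ij}$ be $\Delta^{-1/2}$ times the planar rotation by $2\pi ij/\Delta$. Then $C$ is orthogonal and $\operatorname{opt}(P)=2\Delta$. The matrix $X=\Delta C_{:j}C_{:j}^T$ has identity diagonal blocks, so
$$\operatorname{tr}\mathbf L^{(j)}=\operatorname{tr}(\mathbf L^{(j)}X)\ge\operatorname{tr}(C_{:j}C_{:j}^TX)=2\Delta.$$
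Summing over $j$ gives $\operatorname{tr}\mathbf L\ge2\Delta^2$. ∎

## 4. Time stamp properties

In this section, we assign to each subsystem a past instant at which its surroundings already had their present form. Distant events must not affect the assignment, and nearby subsystems should use few different instants.

Let $\tau_r(i)$ be the time of the last event that, when it occurred, was within distance $r$ of $i$. The addition of $i$ is such an event, and $\tau_r(i)$ is non-decreasing in $r$.

**Lemma 8.** *If $\operatorname{dist}(i,j)\le d$ in the current network, then $\tau_r(i)\le\tau_{r+d}(j)$ for all $r\ge0$.*

*Proof.* By induction along a path, it suffices to treat neighbors and $d=1$. Let $e$ be the time at which the later of $i$ and $j$ was added. Then $e\le\tau_1(j)$, which settles the case $\tau_r(i)\le e$. Otherwise, $i$ and $j$ were neighbors at event $\tau_r(i)$, so this event was within distance $r+1$ of $j$. ∎

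Call a finite family of non-decreasing integer sequences *interlacing* if $x_k\le y_{k+1}$ for all members $x,y$ and all $k$; compare Kalton (2007). The numbers $c_k=\max_xx_k$ then satisfy
$$x_k\le c_k\le x_{k+1}\quad\text{for every member }x.\tag{2}$$
For $x=(x_1,\dots,x_{2\ell})$, define the nested intervals
$$J_k(x)=[x_{\ell+1-k},\,x_{\ell+k}],\qquad k=1,\dots,\ell.$$
Two observations about an interlacing family of such sequences will each be used twice.

**(a)** Let $w$ be an integer-valued function on intervals that is non-decreasing under inclusion. Then the sequences $x^w=(w(J_1(x)),\dots,w(J_\ell(x)))$ form an interlacing family. This holds because $J_k(x)\subseteq J_{k+1}(y)$ for all members $x,y$.

**(b)** Let a set of integers, called marks, be given. Suppose that $J_1(x)$ contains at most one mark and that an interval $J\supseteq J_1(x)$ contains at least one. Select the mark in $J$ nearest to $J_1(x)$, taking the smaller in a tie. Then the selected mark is either the last mark $\le c_\ell$ or the first mark $\ge c_\ell$. Indeed, $c_\ell\in J_1(x)$ by (2). Another mark between the selected one and $c_\ell$ would therefore be nearer to $J_1(x)$, or be a second mark in $J_1(x)$.

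The next lemma rounds a sequence to a number in its range. The repeated passage to binary digit positions is the idea of Cole and Vishkin (1986), used here to produce agreement instead of distinct colors. Let $K_0=2$ and $K_{n+1}=2^{K_n}-1$. By induction, $K_n\ge t_n+1$.

**Lemma 9.** *For each $n\ge0$ there is an integer-valued map $\sigma_n$ on the non-decreasing sequences of length $2^n$ in $[1,K_n]$ such that $x_1\le\sigma_n(x)\le x_{2^n}$, and $\sigma_n$ takes at most $2^{n+1}$ values on any interlacing family.*

*Proof.* Set $\sigma_0(x)=x_1$. Given $\sigma_n$, let $\ell=2^n$, and let $x$ have length $2\ell$ and entries in $[1,K_{n+1}]$. Define $w(J)$ as the largest $\lambda$ such that $J$ contains a multiple of $2^{\lambda-1}$. This function is non-decreasing under inclusion and has values in $[1,K_n]$.

Put $\lambda=\sigma_n(x^w)$, so that $w(J_1(x))\le\lambda\le w(J_\ell(x))$, and let the marks be the multiples of $2^{\lambda-1}$. The interval $J_\ell(x)$ contains a mark. The interval $J_1(x)$ contains no multiple of $2^\lambda$, and hence at most one mark. Let $\sigma_{n+1}(x)$ be the mark selected in (b) with $J=J_\ell(x)$.

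On an interlacing family, $\lambda$ takes at most $2^{n+1}$ values by (a). By (b), each of them gives at most two outputs. ∎

Applied directly to the time stamps, Lemma 9 would give a bound that grows with the number of events. We avoid this by first dividing time into phases, much as in the analysis of caching (Karlin et al., 1988). This gives the main result of the section.

**Proposition 10.** *Suppose that at most $M$ subsystems are present at any time. Let $\ell=2^{\log^*M}$, and let $D\ge1$ be an integer. Each subsystem $i$ can be given a reference time $\theta(i)$, computed from past events, such that:*

1. *$\tau_D(i)\le\theta(i)\le\tau_{(2\ell+1)D}(i)$;*
2. *an event at distance more than $(2\ell+1)D$ from $i$ does not change $\theta(i)$;*
3. *$\theta$ takes at most $4\ell+1$ values on any set of subsystems with pairwise distances at most $D$.*

*Proof.* Let $n=\log^*M$. For intervals of past times, define
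$$w([a,b])=1+\max_{a\le t\le b}\big|\{j\in V^t:\tau^t_D(j)\ge a\}\big|.$$
This function is non-decreasing under inclusion, has values in $[1,M+1]\subseteq[1,K_n]$, and depends only on the first $b$ events.

For each $\lambda\ge1$, define the *$\lambda$-marks* as follows. Time 1 is a mark, and the mark following $z$ is the least $b>z$ with $w([z,b])>\lambda$, if there is one. Whether $b$ is a mark depends only on the first $b$ events. An interval with two $\lambda$-marks has $w>\lambda$. An interval $[a,b]$ with none has $w([a,b])\le w([z,b])\le\lambda$, where $z$ is the last mark before $a$.

For subsystem $i$, put $x_k=\tau_{(k+1)D}(i)$ for $k=0,\dots,2\ell$. If $x_0=x_1$, set $\theta(i)=x_0$.

Otherwise, let $x=(x_1,\dots,x_{2\ell})$, $\lambda=\sigma_n(x^w)$, and $J=[x_0,x_{2\ell}]$. At every time $t\in[x_1,x_{2\ell}]$, subsystem $i$ is present and has $\tau_D^t(i)=x_0$. It is therefore counted in $w(J)$ but not in $w([x_1,x_{2\ell}])$, which gives
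$$w(J)>w(J_\ell(x))\ge\lambda\ge w(J_1(x)).$$
Thus $J$ contains a $\lambda$-mark and $J_1(x)$ contains at most one. Let $\theta(i)$ be the mark selected in (b).

Property 1 holds by construction. Property 2 holds because $\theta(i)$ is determined by $x_0,\dots,x_{2\ell}$ and the first $x_{2\ell}$ events.

For property 3, Lemma 8 shows that the sequences $(x_0,\dots,x_{2\ell})$ of the subsystems in the set are interlacing. By (2), all those with $x_0=x_1$ get the value $c_0$. Among the others, $\lambda$ takes at most $2\ell$ values by (a) and Lemma 9, and each value gives at most two reference times by (b). ∎

## 5. Reconfiguration algorithm

We now turn the reference times into averaging weights. Given $M$ and $R\ge R_0:=80\cdot4^{\log^*M}$, set
$$\ell=2^{\log^*M},\quad m=4\ell+1,\quad\rho=\Big\lfloor\frac R{8\ell}\Big\rfloor,\quad D=2\rho+2,\quad\epsilon=\frac{m^2}{\rho^2}.$$
Then $m\le5\ell$ and $\rho\ge10\ell$. It follows that $\epsilon\le1/4$ and $\rho\ge R/(9\ell)$.

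---

**Algorithm 1. Coordinated reconfiguration**

**At** each event $t$

1. Compute and store an admissible $\Lambda^t$ of least trace for $P^t$.
2. Update the reference times $\theta(i)$ of Proposition 10.
3. For each subsystem $i$ and time $a\le t$, let
$$d_a(i)=\max\{0,\ \rho-\operatorname{dist}(i,\theta^{-1}(a))\},\qquad\phi_a(i)=\frac{d_a(i)}{\big(\sum_bd_b(i)^2\big)^{1/2}}.$$
4. Set $\mathbf L_i=(1-\epsilon)^{-1}\sum_a\phi_a(i)^2\Lambda_i^a$, and send the blocks that changed.

---

The distance to an empty set is infinite, and terms with $\phi_a(i)=0$ are omitted.

**Theorem 11.** *Let $R\ge R_0$. On event sequences with at most $M$ subsystems present at any time, Algorithm 1 is a scheme of radius $R$ with loss at most $1+(R_0/R)^2$.*

*Proof.* *The stored blocks are valid.* If $\phi_a(i)\ne0$, then $a=\theta(j)$ for some $j$ within distance $\rho-1$ of $i$. By Proposition 10 and Lemma 8, $a\ge\tau_D(j)\ge\tau_2(i)$. Hence $i$ was present at time $a$, and by (F), block row $i$ has the same non-zero blocks in $P^a$ as in $P$. In particular,
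$$\Phi_aP\Phi_a\preceq\Phi_a^2\Lambda^a,\tag{3}$$
where the right-hand side is read as zero outside the support of $\phi_a$.

*Radius.* Since $\rho\ge10$, we have $(2\ell+1)D+\rho\le8\ell\rho\le R$. An event at distance more than $R$ from $i$ therefore changes neither the ball of radius $\rho$ around $i$ nor the reference times in this ball. So it does not change $\mathbf L_i$.

*Localization.* Let $U_a$ be the set of subsystems within distance $\rho+1$ of $\theta^{-1}(a)$. Property 3 of Proposition 10, applied to a ball of radius $\rho+1$, shows that each subsystem lies in at most $m$ of the sets $U_a$.

Suppose that $P_{ij}\ne0$, so that $\operatorname{dist}(i,j)\le2$. If $d_a(i)$ or $d_a(j)$ is non-zero, then $i,j\in U_a$. The vectors $d(i)=(d_a(i))_a$ and $d(j)$ thus differ in at most $m$ entries, each by at most 2. Since $d_{\theta(i)}(i)=\rho$, the vector $\rho\,(\phi_a(i))_a$ is the Euclidean projection of $d(i)$ onto the ball of radius $\rho$. Projections are non-expansive, so
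$$|\phi_a(i)-\phi_a(j)|\le2\sqrt m/\rho.$$
Lemma 3 now gives, for every admissible $\mathbf L'$,
$$\tfrac12(\Phi_a^2P+P\Phi_a^2)\preceq\Phi_aP\Phi_a+\frac m{\rho^2}\Pi_{U_a}\mathbf L'.\tag{4}$$

*Admissibility.* Put $\bar{\mathbf L}=\sum_a\Phi_a^2\Lambda^a$. We sum (4) over $a$ and use (3), $\sum_a\Phi_a^2=I$, and $\sum_a\Pi_{U_a}\preceq mI$. The result is
$$P\preceq\bar{\mathbf L}+\epsilon\mathbf L'.$$
The map $\mathbf L'\mapsto\bar{\mathbf L}+\epsilon\mathbf L'$ thus preserves admissibility. Its iterates converge to $\bar{\mathbf L}/(1-\epsilon)=\mathbf L$, so $\mathbf L$ is admissible.

*Trace.* Let $X^a$ be the matrix of Proposition 1 for $P^a$ and $\Lambda^a$. Then
$$\operatorname{tr}\Lambda_i^a=\sum_j\operatorname{tr}(P^a_{ij}X^a_{ji}).$$
Restrict $X^a$ to the subsystems that are still present, and append identity diagonal blocks for those added later. The resulting matrix $Y^a\succeq0$ has identity diagonal blocks. The block rows of $P$ in the support of $\phi_a$ are unchanged since time $a$, so
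$$\operatorname{tr}(\Phi_a^2\Lambda^a)=\operatorname{tr}\big(\tfrac12(\Phi_a^2P+P\Phi_a^2)Y^a\big).$$
Apply (4) with the current minimizer $\mathbf L'=\Lambda$, and use $\Phi_aP\Phi_a\preceq\Phi_a^2\Lambda$. This gives
$$\operatorname{tr}(\Phi_a^2\Lambda^a)\le\operatorname{tr}(\Phi_a^2\Lambda)+\frac m{\rho^2}\operatorname{tr}(\Pi_{U_a}\Lambda).$$
Summing over $a$ yields $\operatorname{tr}\bar{\mathbf L}\le(1+\epsilon)\operatorname{opt}(P)$. The loss is therefore at most
$$\frac{1+\epsilon}{1-\epsilon}\le1+\frac83\epsilon\le1+\frac{5400\,\ell^4}{R^2}\le1+\Big(\frac{R_0}R\Big)^2.\qquad∎$$

The order $R^{-2}$ cannot be improved, even for scalar subsystems on a ring.

**Theorem 12.** *Let $R\ge1$. Every scheme of radius $R$ has loss at least $1+1/(200R^2)$ on sequences of $6R$ additions with scalar blocks and degree at most 2.*

*Proof.* Let $p=6R$, and add the subsystems $1,\dots,p$ in order. The non-zero entries are $C_{ii}=1$ for all $i$, $C_{i,i+1}=1$ for $i<p$, and $C_{p1}=\pm1$. The sign is revealed by the last event. Denote the two final matrices by $P^\pm$ and the scheme's choices by $\mathbf L^\pm$. Then $\mathbf L_i^+=\mathbf L_i^-$ for $R<i<5R$.

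The matrix $P^\pm$ is $2I$ plus the adjacency matrix of a ring whose closing edge has sign $\pm1$. The largest eigenvalues are $4$ and $2+2\cos(\pi/p)$, respectively. Using $\sin z\ge3z/\pi$ for $0\le z\le\pi/6$, we get
$$\operatorname{opt}(P^+)+\operatorname{opt}(P^-)\le8p-4p\sin^2\frac\pi{2p}\le8p-\frac3{2R}.\tag{5}$$

Let $\psi_i=\pi/4$ for $i\le R$ and $\psi_i=-\pi/4$ for $i\ge5R$, with linear interpolation in between. Put $u_i=\sqrt2\cos\psi_i$ and $v_i=\sqrt2\sin\psi_i$. We have $u_i^2+v_i^2=2$ everywhere, and $u_i^2=v_i^2=1$ wherever $\mathbf L^+$ and $\mathbf L^-$ may differ. Therefore
$$\begin{aligned}\operatorname{tr}\mathbf L^++\operatorname{tr}\mathbf L^-&=u^T\mathbf L^+u+v^T\mathbf L^-v\ \ge\ u^TP^+u+v^TP^-v\\&=4p+4+4\sum_{i<p}\cos(\psi_i-\psi_{i+1})\ \ge\ 8p-\frac{\pi^2}{8R}.\end{aligned}\tag{6}$$
The last step uses that $\psi$ makes $4R$ steps of size $\pi/(8R)$. Dividing (6) by (5) shows that the loss is at least
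$$1+\frac{3/2-\pi^2/8}{48R^2}>1+\frac1{200R^2}.\qquad∎$$

## 6. Reconfiguration without a coordinator

Without a coordinator, information can still travel arbitrarily far, since each event can carry it from one memory to the next. We show that this does not help in the worst case, and we find the exact limit of what can be achieved.

The lower bound combines a coloring schedule, as in Ghaffari et al. (2017), with the familiar fact that local computations cannot distinguish networks with the same local views, see Ruozzi and Tatikonda (2013). The upper bound uses the radial weights from proofs of the Alon–Boppana theorem, see Jiang (2019). We pad the neighborhoods so that these weights give an exact identity also in networks with short cycles.

**Theorem 13.** *Let $\Delta\ge2$ and $\kappa_\Delta=\Delta^2/(4(\Delta-1))$. Consider networks of degree at most $\Delta$ and arbitrary size.*

1. *For every $R$, every coordinator-free scheme of radius $R$ has loss at least $\kappa_\Delta$, even with scalar blocks and no removals.*
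2. *For every integer $r\ge1$, some coordinator-free scheme of radius $4r+2$ has loss at most $\kappa_\Delta/\cos^2(\pi/(r+2))$.*

*Proof of part 1.* Take a $\Delta$-regular bipartite graph with $M$ vertices on each side, whose girth is chosen below. It has a perfect matching, and we number the vertices so that row $i$ is matched to column $i$. Let $C$ be a signed biadjacency matrix of this graph.

Each subsystem has at most $2\Delta$ neighbors. We can therefore color the subsystems with $\chi$ colors, where $\chi$ depends only on $\Delta$ and $R$, so that subsystems of equal color are at distance more than $2R$. Add the subsystems color by color. The order and the identifiers are fixed, and only the signs vary.

Distances in a partial network are no smaller than in the final one. Events of the same color thus invoke disjoint sets of subsystems. By induction, the memory of $i$ after $c$ colors depends only on the rows and columns of subsystems within distance $2Rc$ of $i$ in the final network. Hence the final $\mathbf L_i$ depends on the signs of a fixed set of at most $g$ edges, where $g$ depends only on $\Delta$ and $R$. Choose the girth larger than $g$. These edges then form a forest.

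Fix a signing $S$ and let $C=Z_1SZ_2$, where $Z_1,Z_2$ are diagonal with independent uniform signs. On a forest, the entries of $C$ are independent uniform signs, whatever $S$ is. Consequently, $\mathbb E\operatorname{tr}\mathbf L$ does not depend on $S$.

If all signs of $S$ are positive, the vector $z=Z_1\mathbf 1$ gives
$$\operatorname{tr}\mathbf L=z^T\mathbf Lz\ge\|C^Tz\|_2^2=\Delta^2M.$$
For the signing of Proposition 2, some outcome of $Z_1,Z_2$ must therefore also have $\operatorname{tr}\mathbf L\ge\Delta^2M$. That outcome has $\operatorname{opt}(P)\le4(\Delta-1)M$, which proves part 1.

*Proof of part 2.* Form the bipartite graph that joins row $i$ to column $j$ when $C_{ij}\ne0$. Put $q=\Delta-1$ and $n_k=1+q+\dots+q^k$, with $n_k=0$ for $k<0$.

For $k=0,\dots,r$ we construct sets of tokens $T_k(u)$, at the rows for even $k$ and at the columns for odd $k$. Sets with negative index are empty. The set $T_k(u)$ consists of $T_{k-2}(u)$, the sets $T_{k-1}(v)$ of all neighbors $v$ of $u$, and as many newly created tokens as are needed to make $|T_k(u)|=n_k$. This is possible for $k\ge1$ because each $T_{k-1}(v)$ contains $T_{k-2}(u)$, so the number of inherited tokens is at most
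$$n_{k-2}+\Delta(n_{k-1}-n_{k-2})=n_k.$$

Let $\beta_k=\sin(\pi(k+1)/(r+2))$. Define $f_u$ to equal $q^{-k/2}\beta_k$ on $T_k(u)\setminus T_{k-2}(u)$, and zero on all other tokens. Its norm takes one value on all rows and one value on all columns.

For an edge $uv$, the sets at the two endpoints form a chain $T_0\subset T_1\subset\dots\subset T_r$ with $|T_k\setminus T_{k-1}|=q^k$. Since $\beta_{r+1}=0$,
$$\langle f_u,f_v\rangle=\frac1{\sqrt q}\sum_{k=0}^r\beta_k\beta_{k+1}=\frac1{\sqrt q}\cos\frac\pi{r+2}\sum_{k=0}^r\beta_k^2,\qquad\|f_u\|_2^2+\|f_v\|_2^2\le\frac\Delta q\sum_{k=0}^r\beta_k^2.$$
The normalized vectors thus have the same inner product $\gamma$ on every edge, and
$$\gamma\ge\frac{2\sqrt q}\Delta\cos\frac\pi{r+2}.$$
For a token $a$, let $\phi_a$ and $\psi_a$ give its normalized weight at the rows and at the columns, respectively. Then
$$\sum_a\Phi_a^2=I,\qquad\sum_a\Psi_a^2=I,\qquad\sum_a\Phi_aC\Psi_a=\gamma C.$$

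Let $\mathbf L^{(a)}\succeq\Phi_aP\Phi_a$ be block diagonal of least trace, computed from the non-zero part of $\Phi_aP\Phi_a$ by a fixed rule. Set $\mathbf L=\gamma^{-2}\sum_a\mathbf L^{(a)}$. For all $x,y$, the Cauchy–Schwarz inequality gives
$$\gamma\,x^TCy\le\sum_a\|x\|_{\mathbf L^{(a)}}\|\Psi_ay\|_2\le\gamma\|x\|_{\mathbf L}\|y\|_2,$$
so $\mathbf L\succeq CC^T$. If $\Lambda$ is optimal for $P$, then $\Phi_a^2\Lambda$ is a candidate for $\mathbf L^{(a)}$. Hence $\operatorname{tr}\mathbf L\le\gamma^{-2}\operatorname{opt}(P)$, which is the claimed loss.

Finally, the tokens created at a vertex are determined by its $r$-neighborhood and stay within it. The matrix $\mathbf L^{(a)}$ vanishes outside the support of $\phi_a$. Thus $\mathbf L_i$ is determined by the subnetwork within distance $2r+1$ of $i$. Only blocks within this distance of an event need recomputing, and the data they require lie within distance $4r+2$ of the event. ∎

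**Remark 14.** The coordinator's record of the past is also essential. Suppose that a scheme of radius $R$ chooses $\mathbf L$ as a function of the current network only. Removing, one at a time, all subsystems at distance more than $R$ from $i$ leaves $\mathbf L_i$ unchanged. So $\mathbf L_i$ depends only on the ball of radius $R$ around $i$, and the proof of part 1 again gives loss at least $\kappa_\Delta$.

## 7. Distributed model predictive control

In the DMPC formulation of Giselsson (2013, Section 7), block row $i$ contains the initial condition and the dynamics of subsystem $i$ over a horizon $N$. Theorem 11 and part 2 of Theorem 13 allow arbitrary blocks. Their bounds are therefore independent of the horizon, the local dimensions, and the cost matrices.

The lower bounds also hold within DMPC, for every $N\ge1$. Their proofs use square matrices $S$ with scalar blocks and non-zero diagonal. Given such a matrix, consider the system $x(k+1)=Su(k)$ with unit input weights and with state and terminal weights $1/\delta$. The network has the same neighbors and degree as $S$. When the constraints are ordered by time step,
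$$AH^{-1}A^T=\operatorname{blkdiag}(\delta I,\ SS^T+\delta I,\ \dots,\ SS^T+\delta I),$$
with $N$ copies of $SS^T+\delta I$. The optimal trace is thus at most $N(\operatorname{opt}(SS^T)+2\delta|V|)$.

In any admissible matrix for this problem, the principal submatrix of each of the $N$ dynamics steps is diagonal and dominates $SS^T$. Averaging these submatrices converts a DMPC scheme with loss $\kappa$ into a scheme for $S$, of the same radius and type, with
$$\operatorname{tr}\mathbf L\le\kappa\big(\operatorname{opt}(SS^T)+2\delta|V|\big).$$
Each lower-bound proof uses a finite set of event sequences that does not depend on the scheme. Letting $\delta\to0$ therefore gives the bounds of Theorem 12 and part 1 of Theorem 13 for $\kappa$.

## 8. Conclusions

We have studied how far the plug-and-play selection of step matrices in fast dual ascent can be improved under the trace criterion. Without a coordinator, the worst-case loss $\Delta$ of the existing procedure can be brought arbitrarily close to $\Delta^2/(4(\Delta-1))$, but not below it. With a coordinator that remembers past networks, the best loss for $80\cdot4^{\log^*M}\le R\le M/6$ lies between
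$$1+\frac1{200R^2}\qquad\text{and}\qquad1+\frac{6400\cdot16^{\log^*M}}{R^2}.$$
We have not determined whether the factor $16^{\log^*M}$ can be replaced by a constant.
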